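# Maximum likelihood oncogenetic trees when the tree model is wrong

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study what the maximum likelihood oncogenetic tree estimates when genetic alterations do not follow a tree model. Their joint distribution is assumed to give every profile positive probability. We call a set of alterations a module if it is related to the others only through whether at least one of its members is present. Suppose that a module is switched on by a hidden event, given which its members are non-negatively dependent. We prove that the trees of maximal expected log-likelihood are then exactly those obtained by fitting the inside and the outside of the module separately. No tree structure is assumed on either side. In particular, for a monotone network with converging pathways, every non-trivial cut edge appears in every such tree, with at least its true length. Given lower bounds on this length and on certain event frequencies, polynomially many tumours suffice to find the edge. We also show that closed-form estimates of edge probabilities that exceed one still define a probability distribution. If they are admitted, the decomposition holds for all modules, including nearly mutually exclusive ones.

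*Keywords*: Maximum likelihood; Misspecification; Oncogenesis; Tree model.

## 1. INTRODUCTION

The genetic changes found in a tumour type are often summarized by a tree. In the model of Desper et al. (2000), the observed alterations are the leaves, and each inner node is a hidden event required for the alterations below it. Von Heydebreck et al. (2004) developed maximum likelihood estimation for this model and interpreted the clusters of the fitted tree as pathways of karyotypic evolution. They also pointed out that a tree can describe neither converging pathways nor negative correlation.

This raises a question about the interpretation of the clusters. Suppose that one group of alterations does form a pathway of its own, but that the tree model fails inside the group, outside it, or both. Is the group still a cluster of the maximum likelihood tree? Each member carries information about the state of the pathway, so the likelihood might gain from spreading the members over several branches, in imitation of dependences that a tree cannot express. In phylogenetics, misspecification is known to lead maximum likelihood to wrong trees (Štefankovič and Vigoda, 2007; Roch and Steel, 2015).

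Much of the theory of the model comes from network tomography, where it describes the loss of multicast packets (Cáceres et al., 1999). Duffield et al. (2002) proved that the maximum likelihood topology is consistent when the model is correct. Deng et al. (2016) showed that a fixed topology gives an exponential family. The work closest to our question is that of Bowden and Veitch (2018). They introduced classes of trees with dependent edges whose topology remains identifiable, and recovered it by an algorithm designed for the purpose. We know of no corresponding result for the ordinary maximum likelihood tree, or of a guarantee for its clusters when there is no underlying tree.

In this article, we show that the likelihood problem splits exactly at a group that is gated by a hidden event, in the sense of Section 3.2. The main step is an inequality stating that a model never gains from scattering a module over the tree. We apply it to networks with converging pathways and derive a bound on the sample size. We also show that the conclusion can fail for negatively dependent modules, and that it is restored by accepting estimated edge probabilities greater than one.

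## 2. THE MODEL

Let $L$ be a set of $n$ alterations and $x\in\{0,1\}^L$ the profile of a tumour. For $C\subseteq L$, put
$$Z_C(x)=\prod_{i\in C}(1-x_i),\qquad Y_C=1-Z_C .$$
Thus $Y_C=1$ if some alteration in $C$ is present. A topology $T$ is a family of non-empty subsets of $L$, called clusters, that contains $L$ and all singletons, and in which any two sets are nested or disjoint. Each cluster $C$ stands for a node together with the edge above it. The event at this node occurs with probability $p_C$ if the parent event has occurred, and otherwise does not occur. Different edges act independently. The parent of $L$ is the root, which always occurs. A root with several children is represented by $p_L=1$.

Let $q_i=1-p_i$ for a leaf, and $q_C=1-p_C+p_C\prod_{B\in Ch(C)}q_B$ for a cluster with children $Ch(C)$. The probability of a profile is (von Heydebreck et al., 2004, equation (3.5))
$$Q(x)=\prod_{C:\,Y_C=1}p_C\prod_{C:\,Y_C=0,\ Y_{Par(C)}=1}q_C, \tag{2.1}$$
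where $Par(C)$ is the parent and $Y_{Par(L)}=1$. All profiles have positive probability exactly when $0<p_i<1$ for the leaves and $0<p_C\le1$ otherwise. Dividing (2.1) by $Q(0)=q_L$ gives $\prod_{C:Y_C=1}e^{-\lambda_C}$, where
$$e^{\lambda_i}=\frac{1-p_i}{p_i},\qquad e^{\lambda_C}=1+\frac{1-p_C}{p_C\prod_{B\in Ch(C)}q_B}\quad(|C|\ge2). \tag{2.2}$$
This is the exponential form of Deng et al. (2016),
$$Q(x)\propto\exp\sum_{C\in T}\lambda_CZ_C(x). \tag{2.3}$$

Solving (2.2) from the leaves upwards shows that the positive oncogenetic tree models on $T$ are the distributions (2.3) with $\lambda_C\ge0$ for $|C|\ge2$. We denote this family by $\mathcal M(T)$. For $|C|\ge2$, we have $\lambda_C=0$ if and only if $p_C=1$, that is, if the branch length $-\log p_C$ is zero. The *extended* family $\mathcal E(T)$ allows all real coefficients. We write $\mathcal M$ and $\mathcal E$ for the unions over all topologies on the event set under consideration, and $\mathcal F$ for either of them. Binary topologies suffice in these unions. Since the functions $Z_C$ are linearly independent, $Q$ determines its coefficients.

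Let $P$ be the true distribution. **Throughout, $P$ gives every profile positive probability.** Maximizing the expected log-likelihood means minimizing the Kullback–Leibler divergence $D(P\|Q)$. We call a minimizer a *best fit* and write $D(P\|\mathcal F)$ for the minimum. A best fit in $\mathcal F(T)$ exists, because a bound on $D(P\|Q)$ bounds $\log Q$ and hence $\lambda$. It is unique by strict convexity in $\lambda$. Differentiation shows that it satisfies
$$E_QZ_C\ge E_PZ_C\quad(C\in T),\quad\text{with equality unless }\mathcal F=\mathcal M,\ |C|\ge2\text{ and }\lambda_C=0. \tag{2.4}$$

The extended family is already implicit in the estimates of von Heydebreck et al. (2004). For a binary topology, with $C_1,C_2$ the children of $C$ in either order, these are
$$\hat q_L=P(Y_L=0),\qquad \hat q_{C_1}=P(Y_{C_1}=0\mid Y_{C_2}=1),\qquad \hat p_C=\frac{1-\hat q_C}{1-\hat q_{C_1}\hat q_{C_2}}, \tag{2.5}$$
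and $\hat p_i=1-\hat q_i$. The authors contract an edge when $\hat p_C>1$. However, inserting (2.5) into (2.1) always gives
$$Q(x)=P(Y_L)\prod_{C\in T,\ |C|\ge2}P(Y_{C_1},Y_{C_2}\mid Y_C),$$
with the variables evaluated at $x$. The reason is that, given $Y_C=1$, the pair $(Y_{C_1},Y_{C_2})$ has the law of two independent trials with failure probabilities $\hat q_{C_1},\hat q_{C_2}$, conditioned on at least one success. The product is a probability distribution, generated from the top down, and it reproduces every $E_PZ_C$ with $C\in T$. It has the form (2.3), since $Z_C=Z_{C_1}Z_{C_2}$. Hence (2.5) always gives the best fit in $\mathcal E(T)$, whether or not some $\hat p_C$ exceed one. That non-stochastic parameters can yield a distribution is familiar from the general Markov model (Allman et al., 2014).

## 3. MAXIMUM LIKELIHOOD ESTIMATION

Let $S\subset L$ with $2\le|S|<n$. Put $R=L\setminus S$ and write $r$ for a profile on $R$. Borrowing a term from reliability theory (Birnbaum and Esary, 1965), we call $S$ a *module* of $P$ if $x_S$ and $x_R$ are independent given $Y_S$.

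To *merge* $S$ is to replace it by a single event $y$ with value $Y_S$, as is done in analyses at the level of pathways (Gerstung et al., 2011). Let $\bar P$ be the law of $(Y_S,x_R)$, let $\pi=P(Y_S=1)$, and let $K$ be the law of $x_S$ given $Y_S=1$. Conversely, a law $\bar Q$ on the merged events and a law $K'$ on the non-zero profiles of $S$ have the *composition*
$$(\bar Q\circ K')(x_S,r)=\begin{cases}\bar Q(0,r),&x_S=0,\\ \bar Q(1,r)K'(x_S),&x_S\ne0.\end{cases}$$
The set $S$ is a module exactly when $P=\bar P\circ K$. In that case
$$D(P\|\bar Q\circ K')=D(\bar P\|\bar Q)+\pi D(K\|K'). \tag{3.1}$$

Let $\mathcal F^0$ consist of the members of $\mathcal F$ on $S$, conditioned on $x_S\ne0$. The coefficient $\lambda_S$ plays no part in these laws. Best fits exist as before and satisfy (2.4) for $C\ne S$. For $K'\in\mathcal F^0$, let $G_{K'}$ be the unconditioned law with $\lambda_S=0$, and put $\rho(K')=G_{K'}(Y_S=1)$.

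We have $\bar Q\circ K'=\bar Q(Y_S,r)\,G_{K'}(x_S)/G_{K'}(Y_S)$. So if $\bar Q\in\mathcal E$ and $K'\in\mathcal E^0$, the composition belongs to $\mathcal E$, with the tree of $K'$ substituted for the leaf $y$. It inherits all coefficients from $\bar Q$ and $K'$, except that
$$\lambda_S=\lambda_y+\log\frac{\rho(K')}{1-\rho(K')}. \tag{3.2}$$
Conversely, summing (2.3) over the non-zero profiles of a cluster shows that the cluster is a module, and that merging it gives a member of $\mathcal E$. If $\bar Q\in\mathcal M$ and $K'\in\mathcal M^0$, then (2.2) and (3.2) give
$$\bar Q\circ K'\in\mathcal M\iff p_y\le\rho(K'),\qquad\text{and then}\quad p_S=p_y/\rho(K'). \tag{3.3}$$

### 3.1 Splitting the likelihood at a module

**THEOREM 1** *Let $S$ be a module of $P$, and let $\mathcal F$ be $\mathcal M$ or $\mathcal E$. Every $Q\in\mathcal F$, whatever its topology, satisfies*
$$D(P\|Q)\ge D(\bar P\|\mathcal F)+\pi D(K\|\mathcal F^0). \tag{3.4}$$
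*Equality holds if and only if $Q$ is the composition of a best fit to $\bar P$ in $\mathcal F$ with a best fit to $K$ in $\mathcal F^0$. In particular, the best fits to $P$ in $\mathcal E$ are exactly these compositions.*

This does not follow from the data processing inequality. Merging leaves from different branches of $Q$ creates converging pathways, so the merged version of $Q$ is in general outside $\mathcal F$. Proposition A.2 in the Appendix overcomes this for a module of two events. We now reduce the theorem to that case.

*Proof.* Let $Q\in\mathcal F(T)$ with $T$ binary. The non-empty sets $C\cap S$, $C\in T$, form a binary topology $T_S$ on $S$. Let $K_T$ be the best fit to $K$ in $\mathcal F^0(T_S)$, and put $P_T=\bar P\circ K_T$.

By (2.4), $E_{K_T}\log K_T=E_K\log K_T$. Therefore
$$E_P\log P-E_{P_T}\log P_T=\pi D(K\|K_T).$$
With $\lambda_C$ the coefficients of $Q$, we also have
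$$E_{P_T}\log Q-E_P\log Q=\sum_{C\in T}\lambda_C\,P(Y_S=1,Z_{C\cap R}=1)\,\bigl(E_{K_T}Z_{C\cap S}-E_KZ_{C\cap S}\bigr).$$
By (2.4), the last factor vanishes if $\mathcal F=\mathcal E$ or $|C|=1$. In the remaining cases, both this factor and $\lambda_C$ are non-negative. Hence
$$D(P\|Q)\ge D(P_T\|Q)+\pi D(K\|K_T). \tag{3.5}$$

Take two sibling leaves $a,b$ of $T_S$. For $(x_a,x_b)\ne(0,0)$, the probability $P_T(x)$ is a function of $(x_a,x_b)$ times a function of the other coordinates. So $\{a,b\}$ is a module of $P_T$. By Proposition A.2, we can merge it and replace $Q$ by a member of $\mathcal F$ without increasing the divergence. Unless $S=\{a,b\}$, the merged distribution is again $\bar P$ composed with a member of $\mathcal E^0$, on the reduced topology. We can therefore repeat the step. After $|S|-1$ steps we obtain $\bar Q\in\mathcal F$ with
$$D(P_T\|Q)\ge D(\bar P\|\bar Q). \tag{3.6}$$
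Together with (3.5), this proves (3.4).

Suppose equality holds in (3.4). Then $\bar Q$ and $K_T$ are best fits, and every merging step is an equality. By Proposition A.2, the ratio of the fitted to the target probabilities is unchanged at each step. Thus $Q/P_T=\bar Q/\bar P$, which says that $Q=\bar Q\circ K_T$. The converse follows from (3.1). The last assertion holds because $\mathcal E$ is closed under composition. ∎

### 3.2 Keeping the edge probabilities at most one

In $\mathcal M$, the bound (3.4) is attained only if some pair of best fits satisfies the condition in (3.3). This turns out to be automatic when the module has a hidden common cause.

We say that $S$ is *gated at level $p$*, where $0<p\le1$, if
$$P(x_S\mid r)=u(r)\,G(x_S)+\{1-u(r)\}\,1[x_S=0],\qquad 0<u(r)\le p, \tag{3.7}$$
for a distribution $G$ such that
$$G(Y_S=0)\ge\prod_jG(Y_{S_j}=0)\quad\text{for every partition }(S_j)\text{ of }S. \tag{3.8}$$
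Here $u(r)$ is the conditional probability of a hidden event that the alterations in $S$ require. Subject to the bound $p$, it may depend on the other alterations in any way. Condition (3.8) is a weak form of non-negative dependence. A gated set is a module.

**THEOREM 2** *Let $S$ be gated at level $p$. Then the best fits to $P$ in $\mathcal M$ are exactly the compositions of a best fit to $\bar P$ in $\mathcal M$ with a best fit to $K$ in $\mathcal M^0$. Each of them has the cluster $S$, with $p_S\le p$.*

*Proof.* Let $K'$ be the best fit to $K$ in $\mathcal M^0$ on any fixed topology. Let $S_1,\dots,S_k$ be the maximal sets among the singletons and the clusters $C\ne S$ with $\lambda_C>0$. They partition $S$, we have $k\ge2$, and their profiles are independent under $G_{K'}$. By (2.4), the numbers $w_j=K(Y_{S_j}=1)\in(0,1)$ are the same under $K'$. The function
$$\chi(t)=\prod_{j=1}^k(1-tw_j)-(1-t)$$
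is strictly convex on $[0,1]$. It vanishes at $0$ and, by independence, at $\rho(K')$. Since $K$ is $G$ conditioned on $Y_S=1$, condition (3.8) gives $\chi(G(Y_S=1))\le0$. Hence $G(Y_S=1)\le\rho(K')$, and
$$P(Y_S=1\mid r)\le p\,\rho(K')\quad\text{for all }r. \tag{3.9}$$

By Proposition A.3, every best fit $\bar Q$ to $\bar P$ in $\mathcal M$ has $p_y\le\max_rP(Y_S=1\mid r)$. By (3.3) and (3.9), the composition of any two best fits therefore lies in $\mathcal M$ and has $p_S\le p$. Now apply Theorem 1. ∎

## 4. RESULTS

We first apply Theorem 2 to converging pathways. A *monotone network* is a finite directed acyclic graph with a single source, the root, whose sinks are the alterations. Each edge $e$ is open with probability $p_e>0$, independently of the others. Each sink has one incoming edge, which has $p_e<1$. The root always occurs. The state of any other node is a non-constant increasing Boolean function of its inputs, where an input is active if its edge is open and its parent has occurred. A hidden event may thus require all of its parents, as in conjunctive Bayesian networks (Beerenwinkel et al., 2007), or any one of them, or a given number.

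A *cut edge* is an edge whose removal disconnects the network. It is *non-trivial* if the set $S$ of alterations that it separates from the root satisfies $2\le|S|<n$.

**COROLLARY** *Let $P$ be generated by a monotone network, and let $e$ be a non-trivial cut edge with alteration set $S$. Every best fit to $P$ in $\mathcal M$ has the cluster $S$, with branch length at least $-\log p_e$.*

*Proof.* Let $e$ lead from $v$ to $w$. Every path from the root to the far side of the cut passes through $w$, so by acyclicity $w$ has no other incoming edge. If $w$ does not occur, then $x_S=0$. If it does, $x_S$ is an increasing function of the edge states beyond $w$; let $G$ be its law. The state of $v$ and the profile $x_R$ depend only on the edges on the root side. Thus (3.7) holds with $u(r)=p_eP(v\text{ occurs}\mid r)\le p_e$.

Decreasing events of independent binary variables are non-negatively correlated (Harris, 1960). The events $\{Y_{S_j}=0\}$ and their intersections are decreasing, so (3.8) follows by induction on the number of blocks. ∎

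The proof uses no monotonicity on the root side. That side may contain negative correlations, detection errors or a mixture of tumour subtypes. If the part beyond the cut edge is itself a tree, then $K\in\mathcal M^0$, and every best fit reproduces this subtree with its exact parameters.

Theorem 2 also concerns the resolution at which alterations are recorded. Suppose, for example, that the losses of the two arms of a chromosome form a gated set. Whether they are entered separately or as the single event 'loss of either arm', the rest of the best-fitting tree is the same, including its branch lengths.

We next show that gating cannot simply be dropped from Theorem 2. Let $L=\{a,b,j\}$ and let $S=\{a,b\}$ be a module with
$$\pi=\tfrac23,\qquad K(10)=K(01)=\tfrac25,\qquad K(11)=\tfrac15,$$
$$P(x_j=1\mid Y_S=1)=\tfrac12,\qquad P(x_j=1\mid Y_S=0)=\tfrac1{10}.$$
The events $a$ and $b$ are negatively correlated, as $2/15<(2/5)^2$. On the topology with cluster $S$, a best fit in $\mathcal M$ with $\lambda_S>0$ would reproduce their joint law, by (2.4). This is impossible in $\mathcal M$, so the best fit on that topology is a star.

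On the topology with cluster $\{a,j\}$, formula (2.5) gives $\hat p_L=17/20$ and $\hat p_{\{a,j\}}=44/51$. This fit lies in $\mathcal M$ and, by uniqueness, is strictly better than every star. So every best fit in $\mathcal M$ splits the module. In contrast, $P$ belongs to $\mathcal E$, with the cluster $S$. The module is lost only because edge probabilities are restricted to be at most one.

### 4.1 Finite samples

The loss from omitting a gated cluster can be bounded below without reference to the number of alterations or to the dependences outside the cluster.

**THEOREM 3** *Let $\eta>0$ and let $S$ be gated at level $1-\eta$. Suppose that every alteration has probability at least $\eta$, and that $P(x_i=1,\ x_{S\setminus\{i\}}=0)\ge\eta$ for each $i\in S$. Put $\gamma=\eta^{17}/64$ and $m=\lceil16n/\gamma\rceil$.*

*(i) If a binary topology $T$ does not contain $S$, then $D(P\|\mathcal M(T))\ge D(P\|\mathcal M)+\gamma$.*

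*(ii) Let $0<\delta<1$, and let $N$ tumours be drawn independently from $P$, where*
$$N\ge32\,n^2\gamma^{-2}(\log 2m)^2\{3n\log m+\log(2/\delta)\}.$$
*With probability at least $1-\delta$, every maximum likelihood oncogenetic tree for the sample has the cluster $S$, with positive branch length.*

The proof is given in the Appendix.

## 5. DISCUSSION

We have shown that a gated pathway is a cluster of the best-fitting oncogenetic tree, however poorly a tree describes the data as a whole. The converse does not hold: within a network of converging pathways, the fitted tree may have clusters that are not modules. A prespecified set can be checked by an exact permutation test, because under the module hypothesis the profiles on $S$ are exchangeable among the tumours with $Y_S=1$.

Von Heydebreck et al. (2004) met estimates above one and, separately, noted that the model cannot express negative correlation. Accepting those estimates enlarges $\mathcal M$ to $\mathcal E$, where negative correlation is possible. The inner nodes then lose their meaning as hidden events. In exchange, the fit on a binary topology is given by (2.5) without any contraction, and every module of $P$ is a module of every best fit.

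Our results concern the global maximum of the likelihood, and we make no claim that a heuristic search finds it. The exponent in Theorem 3 is crude, and the bound gives no guarantee for series of a few hundred tumours. Finally, false positive observations inside $S$ will generally destroy the module property and are not covered.

## APPENDIX A

Proposition A.2 compares a tree with two others, in which the merged event takes the place of $a$ or of $b$. The comparison is in the spirit of the symmetrization of Zykov (1949), and of the regrafting arguments of Bordewich et al. (2009) for a distance criterion. It relies on the following change of parameters.

**PROPOSITION A.1** *Let $\tau>0$, $0<c<1$, $\sigma=e^{-\tau}$ and $s=\sigma^c$. There are increasing functions $f,g:\mathbb R\to\mathbb R$ with $f(0)=g(0)=0$ such that, for all $\ell$,*
$$cf(\ell)+(1-c)g(\ell)=\ell, \tag{A.1}$$
$$c\{1-\sigma+\sigma e^{f(\ell)}\}+(1-c)e^{g(\ell)}=1-s+se^\ell, \tag{A.2}$$
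*and such that*
$$\varepsilon(\ell):=(1-c)g(\ell)-\frac{s-\sigma}{1-\sigma}\,\ell$$
*is positive for $\ell\ne0$. For $\ell\ge0$,*
$$\varepsilon(\ell)\ge c(1-c)\tau^2\sigma^2\min(\ell,1)^2/16. \tag{A.3}$$

*Proof.* Let
$$\psi(t)=ce^{-(1-c)t}+(1-c)e^{ct}-1,\qquad\text{so that}\quad \psi'(t)=c(1-c)e^{ct}(1-e^{-t}).$$
The function $\psi$ is an increasing bijection of $(0,\infty)$. Define $t=t(\ell)>0$ by $\psi(t)=e^{-\ell}\psi(\tau)$, and set
$$f(\ell)=\ell+(1-c)(\tau-t),\qquad g(\ell)=\ell-c(\tau-t).$$
Then $f(0)=g(0)=0$ and (A.1) holds. We have
$$c\sigma e^f+(1-c)e^g=se^\ell\{\psi(t)+1\}=se^\ell+s\psi(\tau)$$
and $s\psi(\tau)=c\sigma+1-c-s$, which gives (A.2).

Put $h=\psi'/\psi$, so that $dt/d\ell=-1/h(t)$. Since $\psi'(t)-c\psi(t)=c\{1-e^{-(1-c)t}\}>0$, we have $h>c$. Hence both $f$ and $g$ are increasing.

Using $s\psi'(\tau)=c(1-c)(1-\sigma)$, we find
$$\varepsilon(\ell)=\frac{s\psi(\tau)}{1-\sigma}\,\varphi(\ell),\qquad \varphi(\ell)=\ell-h(\tau)(\tau-t),\qquad \varphi'(\ell)=1-\frac{h(\tau)}{h(t)}.$$
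Direct expansion gives $\psi'^2-\psi\psi''=c(1-c)e^{(2c-1)t}\psi(-t)$. Comparing derivatives gives $\psi(-t)\ge c(1-c)(1-e^{-t})^2/2$ for $t\ge0$. Therefore
$$\frac{d}{d\ell}\log h(t)=\frac{\psi'^2-\psi\psi''}{\psi'^2}=\frac{\psi(-t)}{c(1-c)e^t(1-e^{-t})^2}\ge\frac{e^{-t}}2 .$$
So $\varphi'(\ell)$ has the sign of $\ell$, and $\varepsilon(\ell)>0$ for $\ell\ne0$.

For $0\le\ell\le1$ we have $t\le\tau$, whence $\varphi'(\ell)\ge1-e^{-\sigma\ell/2}\ge\sigma\ell/4$. Thus $\varphi(\ell)\ge\sigma\min(\ell,1)^2/8$ for $\ell\ge0$. Finally, $s\psi(\tau)$ is the error at $c\tau$ of the linear interpolation of $e^{-\theta}$ over $0\le\theta\le\tau$. It is therefore at least $\sigma c(1-c)\tau^2/2$, and (A.3) follows. ∎

We shall use the following observation repeatedly. Fix a leaf $i$ of a topology. Let $C_1\subset\dots\subset C_k$ be the clusters strictly containing $\{i\}$, each with $i$ removed, and put $d=\sum_jZ_{C_j}$. Then $Z_{C_j}=1[d\ge j]$, so any function $F$ of $d$ can be written as
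$$F(d)=F(0)+\sum_{j=1}^k\{F(j)-F(j-1)\}Z_{C_j}. \tag{A.4}$$
The coefficients of the $Z_{C_j}$ are non-negative if $F$ is non-decreasing.

**PROPOSITION A.2** *Let $\{a,b\}$ be a module of $P=\bar P\circ K$, and let $Q\in\mathcal F(T)$ with $T$ binary. There is a topology $T'$, obtained from $T$ by deleting one of $a,b$ and renaming the other $y$, and there is $\bar Q\in\mathcal F(T')$, such that $D(\bar P\|\bar Q)\le D(P\|Q)$. Equality holds only if $Q=\bar Q\circ K$.*

*Proof.* Put $\alpha=K(x_a=1\mid x_b=1)$, $\beta=K(x_b=1\mid x_a=1)$ and $\sigma=(1-\alpha)(1-\beta)$. Then $K$ is the law of two independent trials with success probabilities $\alpha,\beta$, conditioned on at least one success. Define $c_a,c_b$ by $1-\alpha=\sigma^{c_a}$ and $1-\beta=\sigma^{c_b}$, so that $c_a+c_b=1$. Let $W$ be the smallest cluster containing $a$ and $b$, with children $W_a\ni a$ and $W_b\ni b$.

*Step 1: one branch.* Let $A\propto\exp\sum_{C\subseteq W_a}\lambda_CZ_C$ be the distribution on $W_a$ with the coefficients of $Q$. Write $v$ for a profile on $W_a\setminus\{a\}$, which may be empty. With $s=1-\alpha$, define $\mu_a$ and $\ell_a$ by
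$$A(1,v)=(1-s)\mu_a(v),\qquad A(0,v)=s\mu_a(v)e^{\ell_a(v)}.$$
Take $f$, $g$ and $\varepsilon_a=\varepsilon$ from Proposition A.1 with $c=c_a$. Define one distribution with $y$ in place of $a$, and one with $a$ removed:
$$A^+(1,v)=\frac{(1-\sigma)\mu_a(v)}{\nu^+},\qquad A^+(0,v)=\frac{\sigma\mu_a(v)e^{f(\ell_a(v))}}{\nu^+},\qquad A^-(v)=\frac{\mu_a(v)e^{g(\ell_a(v))}}{\nu^-}.$$
Here $\nu^\pm$ are normalizing constants.

Up to a constant, $\log\mu_a$ is the sum of the terms $\lambda_CZ_C$ with $a\notin C\subseteq W_a$. The function $\ell_a$ depends only on the variable $d$ of (A.4) for the leaf $a$ within $W_a$, and is non-decreasing in $d$ if $\mathcal F=\mathcal M$. The same is then true of $f(\ell_a)$ and $g(\ell_a)$. By (A.4), $A^+$ and $A^-$ belong to $\mathcal F$, on the topology of $W_a$ with $a$ renamed or deleted, respectively.

Multiplying (A.2) by $\mu_a(v)$ and summing over $v$ gives $c_a\nu^++c_b\nu^-=1$. Hence $c_a\log\nu^++c_b\log\nu^-\le0$. Using (A.1) and $K(x_a=0)=(s-\sigma)/(1-\sigma)$, we obtain
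$$\begin{aligned}c_a\log A^+(0,v)+c_b\log A^-(v)&\ge\log A(0,v),\\ c_a\log A^+(1,v)+c_b\log A^-(v)&\ge c_a\log(1-\sigma)+\log\mu_a+K(x_a=0)\,\ell_a+\varepsilon_a(\ell_a).\end{aligned} \tag{A.5}$$

*Step 2: both branches.* Define $B$, $B^\pm$, $\mu_b$, $\ell_b$ and $\varepsilon_b$ on $W_b$ in the same way, with the roles of $a$ and $b$ exchanged. Form the product laws
$$H=A\otimes B,\qquad H_a=A^+\otimes B^-,\qquad H_b=A^-\otimes B^+ .$$
Write $w$ for a profile on $W\setminus\{a,b\}$. For $\xi=(\xi_a,\xi_b)\ne00$,
$$H(\xi,w)/K(\xi)=(1-\sigma)\mu_a\mu_b\exp\{(1-\xi_a)\ell_a+(1-\xi_b)\ell_b\}.$$
Adding (A.5) to its counterpart for $b$ therefore yields, for every $w$,
$$\begin{aligned}\sum_{i=a,b}c_i\log H_i(0,w)&\ge\log H(00,w),\\ \sum_{i=a,b}c_i\log H_i(1,w)&\ge\sum_{\xi\ne00}K(\xi)\log\frac{H(\xi,w)}{K(\xi)}+\varepsilon_a(\ell_a)+\varepsilon_b(\ell_b).\end{aligned} \tag{A.6}$$
Let $z,z_a,z_b$ be the probabilities of the zero profile under $H,H_a,H_b$. The first line gives $z_a^{c_a}z_b^{c_b}\ge z$.

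*Step 3: the rest of the tree.* Write $o$ for the profile outside $W$. By (2.3),
$$Q=\Gamma(o)H+\Gamma_0(o)Z_W$$
for functions $\Gamma>0$ and $\Gamma_0$. We construct $Q_a,Q_b\in\mathcal F$, on the two topologies in the statement, such that (A.6) holds for every $o$ with $Q,Q_i$ in place of $H,H_i$.

If $\mathcal F=\mathcal M$, then $H$ is the law of $x_W$ given the hidden event at $W$. The values $\Gamma(o)$ and $\Gamma_0(o)\ge0$ are the probabilities of $o$ jointly with the occurrence and the non-occurrence of that event. Put
$$Q_i=\Gamma(o)H_i+\Gamma_0(o)Z_W.$$
This is the oncogenetic tree in which the new branches replace the old ones below $W$. Where $Z_W=0$, both sides of (A.6) change by $\log\Gamma(o)$. Where $Z_W=1$, Hölder's inequality gives
$$\prod_i(\Gamma z_i+\Gamma_0)^{c_i}\ge\Gamma z_a^{c_a}z_b^{c_b}+\Gamma_0\ge\Gamma z+\Gamma_0 .$$

If $\mathcal F=\mathcal E$, let $Q_i$ be the law of $(Y_W,o)$ under $Q$, composed with $H_i$ conditioned on a non-zero profile. Then $Q_i\in\mathcal E$. Where $Z_W=1$, it equals $Q$. Elsewhere it equals $\Gamma H_i(1-z)/(1-z_i)$, and the inequalities persist because
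$$\prod_i(1-z_i)^{c_i}\le1-\sum_ic_iz_i\le1-z_a^{c_a}z_b^{c_b}\le1-z .$$

*Step 4: expectations.* With $r=(w,o)$, multiply the two resulting inequalities by $\bar P(0,r)$ and $\bar P(1,r)$, and sum over $r$. Since $E_P\log P=E_{\bar P}\log\bar P+\pi E_K\log K$, we get
$$\sum_{i=a,b}c_iD(\bar P\|Q_i)\le D(P\|Q)-\sum_r\bar P(1,r)\{\varepsilon_a(\ell_a)+\varepsilon_b(\ell_b)\}. \tag{A.7}$$
Let $\bar Q$ be the better of $Q_a$ and $Q_b$. If $D(\bar P\|\bar Q)=D(P\|Q)$, then $\ell_a$ and $\ell_b$ vanish identically. In that case the definitions give $H=H_i\circ K$ and $z_i=z$, and hence $Q=Q_i\circ K$, for both $i$. ∎

**PROPOSITION A.3** *Let $Q\in\mathcal M$, let $i$ be a leaf, and write $r$ for the profile of the other events. For $0<\zeta<p_i$, let $Q^\zeta$ have the same law of $r$ as $Q$, and let*
$$Q^\zeta(x_i=1\mid r)=\min\{Q(x_i=1\mid r),\zeta\}.$$
*Then $Q^\zeta\in\mathcal M$. Consequently, every best fit to $P$ in $\mathcal M$ has $p_i\le\max_rP(x_i=1\mid r)$.*

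*Proof.* Use the notation of (A.4). By (2.3), $Q(x_i=1\mid r)$ is a non-increasing function $\theta_d$ of $d$, with $\theta_0=p_i$. Let $l$ be the first index with $\theta_l\le\zeta$, or $l=k$ if there is none.

The function $\log\{Q^\zeta(1,r)/Q(1,r)\}=\log\min(1,\zeta/\theta_d)$ is non-decreasing in $d$ and constant for $d\ge l$. The function $\log\{Q^\zeta(0,r)/Q^\zeta(1,r)\}$ is non-decreasing in $d$ and constant for $d<l$. By (A.4), $Q^\zeta$ has the form (2.3), with non-negative coefficients on non-singletons, using the following sets:

- $\{i\}$ and the clusters of $Q$ that do not contain $i$;
- $C_j$ for $j\le l$;
- $C_j\cup\{i\}$ for $j\ge l$.

These sets form a topology, in which $i$ has been regrafted above $C_l$. Thus $Q^\zeta\in\mathcal M$. Moreover,
$$D(P\|Q)-D(P\|Q^\zeta)=\sum_{r:\,\theta_{d(r)}>\zeta}P(r)\int_\zeta^{\theta_{d(r)}}\frac{t-P(x_i=1\mid r)}{t(1-t)}\,dt. \tag{A.8}$$
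If $p_i>\max_rP(x_i=1\mid r)$, taking $\zeta$ equal to this maximum makes (A.8) positive, so $Q$ is not a best fit. ∎

*Proof of Theorem 3(i).* The assumptions imply $\eta\le1/2$. Let $Q\in\mathcal M(T)$, and let $S_1,S_2$ be the children of $S$ in $T_S$. Follow the proof of Theorem 1, but stop before the last merging step. We then have a distribution $P'$ on $R\cup\{a,b\}$, where $a,b$ represent $S_1,S_2$, and a model $Q'\in\mathcal M(T')$, with
$$D(P\|Q)\ge D(P'\|Q')+\pi D(K\|\mathcal M^0).$$
By Theorem 2, it suffices to show that $D(P'\|Q')\ge D(\bar P\|\mathcal M)+\gamma$.

Up to renaming, $T'$ is the restriction of $T$ to $R$ and one leaf from each of $S_1,S_2$. The smallest cluster of $T$ containing these two leaves contains $S$. As $S\notin T$, it also meets $R$. So $a$ and $b$ are not siblings in $T'$, and the sibling cluster of $a$ contains some $j\in R$.

In the notation of Proposition A.2 for $P'$, we have $1-\sigma=\rho(K_T)$. By (3.9), the law of $(x_a,x_b)$ given $r$ is a mixture of independent trials with success probabilities $\alpha,\beta$, with weight at most $1-\eta$, and of the point $00$. By (2.4) and the assumptions,
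$$\alpha\ge P'(x_a=1)\ge\eta,\qquad 1-\alpha\ge K_T(Y_{S_1}=0)\ge K(Y_{S_1}=0)\ge\eta .$$
The same bounds hold for $\beta$. Put $\kappa=\eta^5/8$, and let $p_a$ be the leaf probability of $a$ in $Q'$.

*Case 1: $p_a<\alpha-\kappa$.* For every $v$,
$$\ell_a(v)\ge\log\frac{\alpha}{1-\alpha}-\log\frac{p_a}{1-p_a}\ge4\kappa .$$
In (A.3) we have $\sigma\ge\eta^2$ and $c_ac_b\tau^2=\log(1-\alpha)\log(1-\beta)\ge\eta^2$. Also $\pi\ge\eta$. The last sum in (A.7) is therefore at least $\eta\cdot\eta^2\cdot\eta^4\cdot\kappa^2=\gamma$, as required.

*Case 2: $p_a\ge\alpha-\kappa$.* Apply (A.8) to $P'$, $Q'$ and the leaf $a$, with $\zeta=\alpha-2\kappa$. We always have $P'(x_a=1\mid x_b,r)\le\alpha$, and $t(1-t)\ge\eta/4$ on $[\zeta,\alpha]$. So every integral in (A.8) is at least $-8\kappa^2/\eta$.

The event $\{x_j=1,x_b=0\}$ has $P'$-probability at least $\eta^2$. On this event the upper limit of integration is $p_a$, and
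$$P'(x_a=1\mid x_b,r)\le(1-\eta)\alpha\le\alpha-\eta^2\le\zeta-\eta^2/2 .$$
The integral there is at least $2\kappa\eta^2$. The divergence thus falls by at least
$$2\kappa\eta^4-8\kappa^2/\eta=\eta^9/8\ge\gamma.$$
The improved model lies in $\mathcal M$, so by Proposition A.2 its divergence from $P'$ is still at least $D(\bar P\|\mathcal M)$. ∎

*Proof of Theorem 3(ii).* Call a binary tree a grid model if its $2n-1$ edge probabilities lie in $\{(k-\frac12)/m:1\le k\le m\}$. There are at most $(2n)^nm^{2n-1}\le m^{3n}$ grid models. Each has $-2n\log2m\le\log Q(x)\le0$ for all $x$.

The mean of $N$ independent copies of a variable with range of length $\Delta$ deviates from its expectation by more than $t$ with probability at most $2e^{-2Nt^2/\Delta^2}$ (Hoeffding, 1963). Hence, with probability at least $1-\delta$, the average log-likelihood of every grid model is within $\gamma/4$ of its expectation.

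For any $p\in[0,1]$, there is a grid value $p'$ with $p'\ge(1-1/m)p$ and $1-p'\ge(1-1/m)(1-p)$. The probability of a profile is a sum of products with one factor $p_C$ or $1-p_C$ for each edge. Rounding all parameters in this way therefore lowers each $\log Q(x)$ by less than $4n/m\le\gamma/4$.

Let $\Lambda$ be the maximal expected log-likelihood in $\mathcal M$. On the event above, the rounded best fit has average log-likelihood at least $\Lambda-\gamma/2$. By part (i), every model on a binary topology without $S$ has average log-likelihood less than $\Lambda-\gamma/2$.

It remains to note that a model without a branch of positive length at $S$ can be written on a binary topology without $S$. Indeed, if $S$ has children $S_1,S_2$, sibling $C$ and $p_S=1$, we may replace the cluster $S$ by $S_1\cup C$, again with edge probability one. ∎
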